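\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\ii}{{\rm i}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Macroscopic current fluctuations in the Dyson gas at small bias: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Macroscopic fluctuation theory expresses the cumulant generating function $\mu(\lambda)$ of the current in the Dyson gas as a supremum over density histories. Taking this variational formula as the starting point, we determine $\mu(\lambda)$ up to $o(\lambda^2)$ as $\lambda\to0$ without solving the saddle-point equations. The upper bound follows by completing squares, and the lower bound from one explicit history. This proves the annealed formula of Dandekar, Krapivsky and Mallick, with a necessary correction to the constant under the logarithm. The same two bounds give the generating function for a flat quenched initial state to the same accuracy.
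\end{abstract}
\maketitle

\section{Introduction}

Brownian particles on a line that repel each other logarithmically form a very rigid fluid, the Dyson gas \cite{Dyson}. In equilibrium, the number of particles in an interval has a variance that grows only as the logarithm of the length. Larger deviations of such numbers are computed by electrostatics: the gas opens a gap on one side of an endpoint and piles up on the other \cite{FS,MNSV}.

The dynamical counterpart of this number is the current $J$, the net number of particles that cross the origin in a given time. At inverse temperature $\beta=2$, Spohn showed that its variance grows logarithmically \cite{Spohn}, and Osada and Suzuki recently proved a central limit theorem \cite{OS}. For the harmonically confined gas at $\beta=2$, Keles obtained the exponential moments of particle numbers at several times \cite{Keles}. These works use the determinantal structure available at this one temperature.

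For general $\beta$, Dandekar, Krapivsky and Mallick (DKM) \cite{DKM} used macroscopic fluctuation theory (MFT) \cite{MFT} to write the scaled cumulant generating function (CGF) of the current, $\mu(\lambda)$, as the value of a variational problem. They evaluated it by passing from the saddle-point equations to a boundary-value problem for the complex Burgers equation. They then used a space-time reflection symmetry, a Riemann--Hilbert decomposition, an ansatz for the solution, and an expansion in $\lambda$. Their main result is
\begin{equation}
\mu_{\rm DKM}(\lambda)=\frac{\lambda^2}{\pi^2}\left(\log\frac{\pi^3}{|\lambda|}+\frac12\right).
\label{DKM}
\end{equation}
This is a small-$\lambda$ formula. It is derived perturbatively, and it becomes negative at large $\lambda$, whereas $\mu\geq0$.

We prove that the value of the same variational problem, stated precisely in Sec.~\ref{sec:var}, is
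\begin{equation}
\boxed{\;\mu(\lambda)=\frac{\lambda^2}{\pi^2}\left(\log\frac{2\pi^3}{|\lambda|}+\frac32\right)+o(\lambda^2),\qquad\lambda\to0.\;}
\label{main}
\end{equation}
Thus \eqref{DKM} has the right form and the right leading term, but it is correct at order $\lambda^2$ only after $\pi^3$ is replaced by $2e\pi^3$. Like DKM, we take the MFT description as given and do not derive it from the particle dynamics.

The idea is that at small cost the only nonlinearity that affects the value is the positivity of the density. Positivity bounds the current by a spatial average of currents, and such an average obeys the Gaussian bound of the linearized theory. A history built from the free relaxation of the gas attains this bound asymptotically. The optimal history is never needed, nor is its existence or uniqueness.

Several ingredients are borrowed. The two identities of Sec.~\ref{sec:rev} are standard in the large deviation theory of Dyson Brownian motion \cite{Matytsin,Guionnet}, and free relaxation is solved by the usual method of characteristics \cite{Biane}. Replacing a step by one-sided approximations is a classical device of Fourier analysis \cite{Vaaler}. The square-root profile in our trial history is suggested by Refs.~\cite{FS,MNSV,DKM}, and its reflection symmetry by Ref.~\cite{DKM}.

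Section~\ref{sec:gas} fixes the notation, and Sec.~\ref{sec:cont} sets up the variational problem. The proof of \eqref{main} occupies Secs.~\ref{sec:gauss}--\ref{sec:lower}. The rest of Sec.~\ref{sec:LD} treats the quenched CGF, the rate function and the cumulants, and locates the discrepancy with \eqref{DKM}. Section~\ref{sec:concl} concludes. Two appendices contain routine details.

\section{Dyson gas}
\label{sec:gas}

The particles have mean density $\rho_0$ and obey
\begin{equation}
dx_i=g\sum_{j\neq i}\frac{dt}{x_i-x_j}+\sqrt{2D}\,dB_i,
\end{equation}
where the $B_i$ are independent standard Brownian motions. The gas starts in equilibrium (the annealed setting) and is observed up to time $t_f$. Put $\beta=g/D$ and $T=g\rho_0^2t_f$. We measure time in units of $t_f$, length in units of $g\rho_0t_f$, and density in units of $\rho_0$.

For $T\gg1$, MFT gives each history of the density a weight $e^{-\beta T^2\E}$. With $Q=J/T$, this leads to
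\begin{equation}
\log\big\langle e^{\lambda\beta TJ}\big\rangle\simeq\beta T^2\mu(\lambda),\qquad
\mu(\lambda)=\sup_{\text{histories}}\,(\lambda Q-\E).
\label{mu}
\end{equation}
The second formula, Eq.~(21) of Ref.~\cite{DKM}, is our definition of $\mu$. It does not involve $\beta$.

\section{Continuous description}
\label{sec:cont}

\subsection{The variational problem}
\label{sec:var}

Let $q(x,t)\geq0$ be the density, $0\leq t\leq1$, and let $n=q-1$. The repulsion produces the velocity $u=\pi\Hil[n]$, where $\Hil[n](x)=\pi^{-1}\,{\rm p.v.}\!\int dy\,n(y)/(x-y)$. The noise adds a velocity $2w$; in the notation of DKM, $w=\partial_xp$. The evolution and its cost are
\begin{equation}
\partial_tq+\partial_x[q(u+2w)]=0,\qquad \E=\F(0)+\iint qw^2 .
\label{cost}
\end{equation}
Here $\F(t)=-\frac12\int dx\,dy\,n(x,t)n(y,t)\log|x-y|$ is the free energy. Unmarked single integrals run over $x\in\mathbb R$, unmarked double integrals run over the strip $\mathbb R\times[0,1]$, and $(\phi,\psi)=\int\phi\psi$.

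We work with the height $h$, which vanishes at infinity and satisfies $q=1-\partial_xh$. Let $\Lambda$ be the Fourier multiplier $\pi|k|$. Then
\begin{equation}
\partial_th=q(u+2w),\qquad u=-\Lambda h,\qquad \F=\tfrac12(h,\Lambda h),\qquad Q=h(0,1)-h(0,0).
\label{height}
\end{equation}
A \emph{history} is any weak solution of \eqref{height} with $h\in C([0,1];H^{1/2})$, $q\geq0$, $n\in L^2\cap L^3$ on the strip, and $\E<\infty$. The density may vanish or be unbounded. Appendix~\ref{app:reg} checks that the manipulations below are valid in this class.

The map $h(x,t)\mapsto-h(-x,t)$ preserves $\E$ and reverses $Q$. Hence $\mu$ is even, and we take $\lambda>0$.

\subsection{Energy balance}
\label{sec:rev}

By \eqref{height}, $d\F/dt=-\int qu(u+2w)$. Therefore
\begin{equation}
\F(t)+\int_0^tdt'\!\int q(u+w)^2=\F(0)+\int_0^tdt'\!\int qw^2\leq\E .
\label{balance}
\end{equation}
Since $u^2\leq2(u+w)^2+2w^2$, it follows that $\iint qu^2\leq4\E$.

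The function $n+\ii\Hil[n]$ contains only positive frequencies, so its cube has zero integral. The real part of this identity reads $\int nu^2=\frac{\pi^2}{3}\int n^3$. Using $n\geq-1$ and $\int u^2=\pi^2\int n^2$, we get $\int qu^2\geq\frac23\int u^2$. Thus every history satisfies
\begin{equation}
\F(t)\leq\E,\qquad \pi^2\iint n^2=\iint u^2\leq6\E .
\label{apriori}
\end{equation}

\section{Large deviations of the current}
\label{sec:LD}

\subsection{A Gaussian inequality}
\label{sec:gauss}

For two probability densities $\nu_0,\nu_1$, with Fourier transforms $\hat\nu_j(k)=\int e^{-\ii kx}\nu_j$, define
\begin{equation}
X=(\nu_1,h(1))-(\nu_0,h(0)),\qquad
\Sigma=\int\frac{dk}{4\pi^2|k|}\Big[|\hat\nu_0|^2+|\hat\nu_1|^2-2e^{-\pi|k|}\,{\rm Re}\,\hat\nu_0\overline{\hat\nu_1}\Big],
\label{Sigma}
\end{equation}
where $h(t)=h(\cdot,t)$. In the linearized theory one has $X\leq2\sqrt{\Sigma\E}$. We claim that if $1\leq\Sigma<\infty$, every history satisfies
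\begin{equation}
X\leq2\sqrt{\Sigma\E}\,\big(1+C\E^{1/4}\big).
\label{gauss}
\end{equation}
In this subsection $C$ denotes absolute constants.

If $\E=0$ then $h=0$, so assume $\E>0$. Set $\kappa=\sqrt{\E/\Sigma}$ and $M=\E^{-1/4}$. The superscripts $<$ and $>$ denote the projections onto the slow modes, $\pi|k|\leq M$, and the fast modes, $\pi|k|>M$. The free energy of the fast modes obeys $\F^>\leq(u,u)/(2M)$. By \eqref{apriori}, there is therefore a time $s$ at which
\begin{equation}
\F^>(s)\leq3\E/M .
\label{goodtime}
\end{equation}
Almost all the free energy that these modes carry at $t=1$ must thus be paid for after time $s$. The slow modes will be treated as in the linear theory. To do both at once, put
\[
b(t)=\kappa\,e^{-(1-t)\Lambda}\nu_1^<,\qquad \psi=b-\mathbf 1_{t>s}\,u^> .
\]
By orthogonality, $(\psi,u+\psi)=(b,u)+(b,b)$ both before and after time $s$. Equations \eqref{height} and the inequality $2\psi w\leq\psi^2+w^2$ give
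\begin{align}
\frac{d}{dt}(b,h)+\mathbf 1_{t>s}\frac{d\F^>}{dt}
&=-(b,u)+\int q\psi(u+2w)\nonumber\\
&\leq\int qw^2+\int b^2+\int n\psi(u+\psi).
\label{square}
\end{align}

The last term is small because one of its factors is slow: $\psi=b$ for $t<s$, and $u+\psi=u^<+b$ for $t>s$. Fourier inversion, with $|\hat\nu_1|\leq1$ for $b$ and Cauchy--Schwarz for $u^<$, gives
\[
|b|\leq\kappa M/\pi^2\leq M\sqrt\E,\qquad |u^<|\leq M\sqrt{\F}/\pi\leq M\sqrt\E .
\]
The other two factors have $L^2$ norm at most $C\sqrt\E$ on the strip, by \eqref{apriori} and $\iint b^2\leq\kappa^2\Sigma=\E$. Integrating \eqref{square} in time and using \eqref{goodtime}, we obtain
\[
\kappa(\nu_1^<,h(1))-(b(0),h(0))+\F^>(1)\leq\iint qw^2+\iint b^2+\frac{3\E}{M}+CM\E^{3/2}.
\]
With $\F^*[\phi]=\frac12(\phi,\Lambda^{-1}\phi)$, two more completed squares are
\[
\kappa(\nu_1^>,h(1))\leq\F^>(1)+\F^*[\kappa\nu_1^>],\qquad
(b(0)-\kappa\nu_0,h(0))\leq\F(0)+\F^*[b(0)-\kappa\nu_0].
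\]
The sum of these three inequalities is
\begin{equation}
\kappa X\leq\E+\Big\{\iint b^2+\F^*[\kappa\nu_1^>]+\F^*[b(0)-\kappa\nu_0]\Big\}+C\E^{5/4}.
\label{sum}
\end{equation}
In Fourier variables, the braces equal $\kappa^2$ times the integral in \eqref{Sigma} with its cross term omitted on the fast modes. On those modes the cross term is at most $e^{-M}(|\hat\nu_0|^2+|\hat\nu_1|^2)$ in absolute value. Hence the braces are at most $\kappa^2\Sigma/(1-e^{-M})\leq\E(1+1/M)$. Thus $\kappa X\leq2\E+C\E^{5/4}$, which is \eqref{gauss}.

We shall use \eqref{gauss} in the form
\begin{equation}
\lambda X-\E\leq\lambda^2\Sigma+C(\lambda^2\Sigma)^{5/4}\qquad\text{when }\lambda^2\Sigma\leq1 .
\label{gauss2}
\end{equation}
Indeed, \eqref{gauss} makes the left side negative unless $\E\leq C\lambda^2\Sigma$. In that case we use $2\lambda\sqrt{\Sigma\E}-\E\leq\lambda^2\Sigma$.

\subsection{Upper bound on the CGF}
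\label{sec:upper}

Positivity of the density means that $\partial_xh\leq1$. Hence, for every $y\geq0$,
\begin{equation}
h(0,1)\leq h(-y,1)+y,\qquad -h(0,0)\leq-h(y,0)+y .
\label{positive}
\end{equation}
We average over $y$ with the Marchenko--Pastur density \cite{MP}
\begin{equation}
\nu(y)=\frac{2}{\pi a}\sqrt{\frac{a-y}{y}}\quad(0<y<a),\qquad a=\frac{2\lambda}{\pi^2}.
\end{equation}
Its mean is $a/4$, and its Stieltjes transform is
\begin{equation}
\int dy\,\frac{\nu(y)}{z-y}=\frac2a\Big(1-\sqrt{1-a/z}\Big).
\label{Stieltjes}
\end{equation}
The potential $U(x)=\int dy\,\nu(y)\log|x-y|$ therefore has slope $2/a$ on $(0,a)$. A beta integral gives $U(0)$, and so
\begin{equation}
U(0)=\log\frac a4-1,\qquad (\nu,U)=\log\frac a4-\frac12 .
\label{potential}
\end{equation}

Take $\nu_0(y)=\nu(y)$ and $\nu_1(y)=\nu(-y)$. Then \eqref{positive} gives $Q\leq X+a/2$, and \eqref{Sigma} becomes
\[
\Sigma=\frac1{\pi^2}\int dy\,dy'\,\nu(y)\nu(y')\log\frac{|y+y'+\ii\pi|}{|y-y'|}
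=\frac1{\pi^2}\left(\log\frac{4\pi}{a}+\frac12\right)+O(a^2).
\]
For small $\lambda$ we may apply \eqref{gauss2}. Since $\lambda a/2=\lambda^2/\pi^2$, we find
\begin{equation}
\mu(\lambda)\leq\lambda^2\Sigma+\frac{\lambda a}{2}+o(\lambda^2)
=\frac{\lambda^2}{\pi^2}\left(\log\frac{2\pi^3}{\lambda}+\frac32\right)+o(\lambda^2).
\label{upper}
\end{equation}

\subsection{Lower bound on the CGF}
\label{sec:lower}

Our history starts near the profile $\sqrt{1-a/x}$, becomes flat at $t=\frac12$, and then repeats its motion backwards in mirror image. We smooth the profile on the scale $\epsilon a$, and let $\lambda\to0$ before $\epsilon\to0$. In this subsection constants may depend on $\epsilon$.

\emph{Free relaxation.} For $t\geq0$ and ${\rm Im}\,z>-\epsilon a$, define $f(z,t)$ by
\begin{equation}
(1-f^2)\,\zeta=a,\qquad \zeta=z+\ii\epsilon a+\ii\pi tf,\qquad {\rm Re}\,f>0 .
\label{cubic}
\end{equation}
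There is exactly one such root, and it is simple. This is clear at $t=0$. For $t>0$, no root is purely imaginary, because $\zeta$ would then be real and yet have imaginary part ${\rm Im}\,z+\epsilon a$. The number of roots with positive real part is thus independent of $z$. As $z\to\ii\infty$ the three roots behave as $1$, $-1$ and $\ii z/(\pi t)$, so this number is one. Consequently $f$ is analytic in $z$, and implicit differentiation gives $\partial_tf=\ii\pi f\partial_zf$.

Now let ${\rm Im}\,z\geq0$. Then ${\rm Im}\,\zeta\geq\epsilon a$, so $f=\sqrt{1-a/\zeta}$ stays in a compact subset of the open right half-plane that depends only on $\epsilon$. It follows that $|\zeta|\geq c(|z|+t+a)$. From $1-f=a/[(1+f)\zeta]$ we get
\begin{align}
|1-f(z,t)|&\leq\frac{Ca}{|z|+t+a},\label{decay}\\
1-f(x,t)&=\frac{a}{2(x+\ii\pi t)}+O\!\left(\frac{a^2}{1+x^2}\right)\qquad(x\in\mathbb R,\ \tfrac12\leq t\leq1).\label{late}
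\end{align}
On the real axis write $f=\rho+\ii v/\pi$. Analyticity and \eqref{decay} give $v=\pi\Hil[\rho-1]$, and the equation for $f$ gives $\partial_t\rho+\partial_x(\rho v)=0$.

\emph{The history.} Let a tilde denote evaluation at time $1-t$. For $0\leq t\leq\frac12$ set
\begin{equation}
h(x,t)=-\int_t^{1-t}dt'\,(\rho v)(x,t'),\qquad\text{so that}\qquad q=1+\rho-\tilde\rho,\quad u=v-\tilde v .
\label{trial}
\end{equation}
For small $\lambda$, the density $q$ lies between two positive constants. Solving \eqref{height} for $w$ gives
\begin{equation}
2qw=(\tilde\rho-1)v+(\tilde\rho+q)\tilde v .
\label{w}
\end{equation}
The height vanishes at $t=\frac12$, and we continue it by $h(x,t)=-h(-x,1-t)$. On the second half, \eqref{height} holds with $w(x,t)=(u+w)(-x,1-t)$. By \eqref{decay}, this is a history. By \eqref{balance} at $t=\frac12$, its second half costs exactly as much as its first half and its initial state together. Hence
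\begin{equation}
Q=-2h(0,0),\qquad \E=2\F(0)+2\int_0^{1/2}dt\int qw^2 .
\label{QE}
\end{equation}

\emph{Its value.} Let $P_t(x)=t/(x^2+\pi^2t^2)$ be the kernel of $e^{-t\Lambda}$. For $0<t<\frac12$, Eqs.~\eqref{decay}, \eqref{late} and \eqref{w} show that $q\to1$ and $w/\lambda\to P_{1-t}$ pointwise as $\lambda\to0$, with $|w|/\lambda\leq C/(1+|x|)$. By dominated convergence,
\begin{equation}
\frac1{\lambda^2}\int_0^{1/2}dt\int qw^2\longrightarrow\int_{1/2}^1dt\,(P_t,P_t)=\int_{1/2}^1\frac{dt}{2\pi^2t}=\frac{\log2}{2\pi^2}.
\label{action}
\end{equation}

The potential of $P_t$ is $\log|x+\ii\pi t|$. So $\nu_\epsilon=\nu*P_{\epsilon a/\pi}$ has the potential $U_\epsilon(x)=\int dy\,\nu(y)\log|x-y+\ii\epsilon a|$. Using \eqref{Stieltjes} for $f(x,0)$ and \eqref{late} for $f(x,1)$, and integrating $\partial_xh=\tilde\rho-\rho$ from infinity, we find, uniformly in $x$,
\begin{equation}
h(x,0)=\frac{\lambda}{\pi^2}\big[U_\epsilon(x)-\log|x+\ii\pi|\big]+O(\lambda^2),\qquad
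u(x,0)=\lambda\big[\nu_\epsilon(x)-P_1(x)\big]+O\!\left(\frac{\lambda^2}{1+x^2}\right).
\label{initial}
\end{equation}
We insert these in $\F(0)=-\frac12(h(0),u(0))$. Each of the two cross terms tends to $\log\pi$, and $\int P_1\log|x+\ii\pi|=\log2\pi$. Thus
\begin{equation}
\F(0)=\frac{\lambda^2}{2\pi^2}\Big[\log\frac\pi2-(\nu_\epsilon,U_\epsilon)\Big]+o(\lambda^2).
\label{F0}
\end{equation}
Combining \eqref{QE}--\eqref{F0} gives
\begin{equation}
\mu(\lambda)\geq\lambda Q-\E=\frac{\lambda^2}{\pi^2}\big[\log\pi-2U_\epsilon(0)+(\nu_\epsilon,U_\epsilon)\big]+o(\lambda^2).
\label{lower}
\end{equation}
By scaling, $U_\epsilon(0)-U(0)$ and $(\nu_\epsilon,U_\epsilon)-(\nu,U)$ depend only on $\epsilon$. By monotone convergence, they tend to zero with $\epsilon$. By \eqref{potential}, the bracket in \eqref{lower} is therefore $\log(4\pi/a)+\frac32$, up to an error that is independent of $\lambda$ and vanishes with $\epsilon$. Since $4\pi/a=2\pi^3/\lambda$, this matches \eqref{upper} and completes the proof of \eqref{main}.

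\subsection{Quenched initial condition}

The quenched CGF $\mu_{\rm qu}$ is the supremum \eqref{mu} restricted to histories with $q(x,0)=1$. DKM gave the corresponding variance and left the CGF open. Our bounds yield
\begin{equation}
\mu_{\rm qu}(\lambda)=\frac{\lambda^2}{2\pi^2}\left(\log\frac{4\pi^3}{|\lambda|}+\frac32\right)+o(\lambda^2),\qquad\lambda\to0 .
\label{quenched}
\end{equation}

For the upper bound, keep $\nu_1(y)=\nu(-y)$. Since $h$ vanishes at $t=0$, we have $Q\leq X+a/4$ for any $\nu_0$. The choice $\nu_0=P_1*\nu_1$ gives $2\pi^2\Sigma=\log2\pi-(\nu,U)+O(a^2)$, and \eqref{gauss2} gives the right side of \eqref{quenched}.

For the lower bound, take the history of Sec.~\ref{sec:lower} built for $\lambda/2$, with current $Q$ and cost $\E$. Its dilated second half, $2h(x/2,(1+t)/2)$, starts flat and has current $Q$ and cost $2\E$. Thus $\mu_{\rm qu}(\lambda)\geq2(\frac\lambda2Q-\E)$, and \eqref{lower} finishes the proof.

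\subsection{Rate function and higher cumulants}

Return to the annealed setting, and let $I(Q)=\sup_\lambda[\lambda Q-\mu(\lambda)]$ be the rate function. Since $\mu$ is convex and positive away from $\mu(0)=0$, only small $\lambda$ matter when $Q\to0$. For any $\delta>0$ and small $\lambda>0$, Eq.~\eqref{main} places $\mu$ between the two functions $\pi^{-2}\lambda^2[\log(A/\lambda)+\frac12]$ with $A=2e^{1\pm\delta}\pi^3$. For these, the maximizer solves $|Q|=2\pi^{-2}\lambda\log(A/\lambda)$. Taking their Legendre transforms and letting $\delta\to0$ gives
\begin{equation}
I(Q)=\frac{\pi^2Q^2}{4\ell}\left[1-\frac{1+o(1)}{2\ell}\right],\qquad
\ell=-W_{-1}\!\left(-\frac{|Q|}{4\pi e}\right),\qquad Q\to0,
\label{rate}
\end{equation}
where $W_{-1}$ is the lower real branch of the Lambert function. This is Eq.~(71) of Ref.~\cite{DKM} with $4\pi e$ in place of $2\pi$.

DKM obtain cumulants by treating $J$ as a real variable with probability density proportional to $\exp[-\beta T^2I(J/T)]$. Appendix~\ref{app:cum} proves that, \emph{for this density}, at fixed $\beta>0$ and as $T\to\infty$,
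\begin{equation}
\langle J^2\rangle\sim\frac{2\log T}{\pi^2\beta},\qquad
\langle J^{2m}\rangle_c\sim\frac{(m-2)!}{\pi^2\beta}\left(-\frac{4\log T}{\pi^2\beta}\right)^{m-1}\quad(m\geq2).
\label{cumulants}
\end{equation}
These are the growth laws (73) and (75) of Ref.~\cite{DKM}, which the corrected constant does not affect. The derivation there uses a series identity that was checked by computer but left unproved. We replace it by the orthogonality of Hermite polynomials.

\subsection{Comparison with other results}

Nothing in this subsection is used in the proofs.

The brackets in \eqref{main} and \eqref{DKM} differ by $1+\log2$. The $1$ comes from an integration. Inserting the profiles (59) and (65) of Ref.~\cite{DKM} into Eq.~(66) there gives $\mu'=2\pi^{-2}\lambda[\log(\pi^3/\lambda)+1]$, and hence $\frac32$ in place of $\frac12$. The $\log2$ comes from the gap. DKM write the final density as $\rho_1+\rho_2$, with $\rho_2\approx\frac12$, and let $\rho_1$ vanish on an interval of length $4\lambda/\pi^2$. The constraint, however, is on the total density, and the gap in our profile has length $a=2\lambda/\pi^2$.

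The constant can be checked independently at $\beta=2$. Consider $N$ harmonically confined particles, with $T=N^\alpha$ and $0<\alpha<1$. For fixed real $\gamma$, Theorem~1.4 of Ref.~\cite{Keles}, applied to two opposite jumps at the origin, gives
\[
\log\langle e^{\gamma J}\rangle=2y^2\log(2\pi^2T)+4\log|G(1+\ii y)|+o(1),\qquad y=\frac{\gamma}{2\pi},
\]
where $G$ is the Barnes function. For large $y$, the two explicit terms equal $2y^2[\log(2\pi^2T/y)+\frac32]+O(\log y)$. With $\gamma=2\lambda T$, this agrees with $2T^2$ times \eqref{main}. The limits are taken in a different order, so this is a consistency check only.

The higher cumulants in \eqref{cumulants} should not be identified with those of the particle system. They probe $J\sim\sqrt{\log T}$, far below the MFT scale $J\sim T$. For the stationary infinite gas at $\beta=2$, Osada and Suzuki \cite{OS} show that $\langle J^2\rangle=O(\log T)$. They also construct centered approximations $J_R$, $R\geq2$, with $\|J-J_R\|_2^2\leq CT/R$ and with each higher cumulant $O(\log R)$ (their Theorem~2.11 and Propositions~2.9 and~3.14). For $R\geq T^2$ and finite $p$, this gives $\|J_R\|_p=O(\sqrt{\log R})$. Interpolating between these bounds for $J_{2R}-J_R$ and summing over $R=2^kT^2$ shows that $\|J-J_{T^2}\|_p$ decays as a power of $T$. Every cumulant of the true current is therefore $O(\log T)$. So for the particles, \eqref{cumulants} fails at $\beta=2$ when $m\geq3$.

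\section{Conclusions}
\label{sec:concl}

We have determined the annealed and quenched MFT generating functions of the current through order $\lambda^2$. The proof separates two effects. The dynamics enters the answer only through the Gaussian quantity $\Sigma$. The positivity of the density cuts off the logarithmic divergence of $\Sigma$ at the length $2|\lambda|/\pi^2$ and fixes the constant.

Two questions lie outside this argument. One is the form of $\mu(\lambda)$ at finite $\lambda$, where the error in \eqref{gauss} is no longer small. The other is the derivation of \eqref{mu} from the particle system.

\appendix

\section{Regularity}
\label{app:reg}

By the theorem of M.~Riesz, the Hilbert transform and the projections onto slow and fast modes are bounded on $L^p$ for $1<p<\infty$. Hence $u$, $u^<$ and $u^>$ belong to $L^2\cap L^3$ on the strip, as does $b$. In particular, $qu^2$ is integrable. For almost every $t$, the function $(n+\ii\Hil[n])^3$ is integrable in $x$. Its Fourier transform is continuous and supported in $k\geq0$, so it vanishes at $k=0$, as used in Sec.~\ref{sec:rev}.

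Next, $\partial_th$ is the product of $\sqrt q\in L^\infty+L^6$ and $\sqrt q\,(u+2w)\in L^2$. It thus lies in $L^2+L^{3/2}$, which pairs continuously with $L^2\cap L^3$. The time-integrated chain rules for $\F$, $\F^>$ and $(b,h)$ hold after $h$ is mollified in $x$. They pass to the limit by this pairing and by $h\in C([0,1];H^{1/2})$.

Finally, at every time $h\in L^2$ and $x-h$ is nondecreasing, so $h$ is bounded and vanishes at infinity. It is continuous because a function in $H^{1/2}$ has no jumps. Thus $Q$ is well defined. The condition $\Sigma<\infty$ puts $\nu_0$ and $\nu_1$ in $H^{-1/2}$, so $X$ may be computed in Fourier variables.

\section{Cumulants of the large deviation density}
\label{app:cum}

Write $I(Q)=\pi^2Q^2/[4L(Q)]$. By \eqref{rate},
\begin{equation}
L(Q)=\log\frac1{|Q|}+\log\log\frac1{|Q|}+{\rm const}+o(1).
\label{L}
\end{equation}
Choose $\sigma>0$ with $\beta T^2I(\sigma/T)=\frac12$, and put $\tau=L(\sigma/T)$. Then $\sigma^2=2\tau/(\pi^2\beta)$ and $\tau\sim\log T$. The variable $Y=J/\sigma$ has density proportional to $e^{-V}$, where $V(Y)=\tau Y^2/[2L(\sigma Y/T)]$. Equation \eqref{L} gives
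\[
e^{-V(Y)}=e^{-Y^2/2}\left[1-\frac{Y^2(\log|Y|+o(1))}{2\tau}\right]
\]
uniformly for $\tau^{-1}\leq|Y|\leq\log^2\tau$. By convexity, $0\leq V\leq|Y|/2$ for $|Y|\leq1$, and $V\geq|Y|/2$ for $|Y|\geq1$. Using the expansion for all $Y$ therefore changes $\int dY\,e^{zY-V}$ by only $o(1/\tau)$, uniformly for complex $|z|\leq\frac14$. With $Z$ a standard Gaussian variable, we obtain
\begin{equation}
\log\langle e^{zY}\rangle=\frac{z^2}{2}-\frac1{2\tau}\Big\langle\big(e^{zZ-z^2/2}-1\big)Z^2\log|Z|\Big\rangle+o(1/\tau).
\label{gen}
\end{equation}
By Cauchy's formula we may compare Taylor coefficients, using $e^{zZ-z^2/2}=\sum_k{\rm He}_k(Z)z^k/k!$.

For $r\geq0$, the ratio $\langle{\rm He}_{2m}(Z)|Z|^r\rangle/\langle|Z|^r\rangle$ is a monic polynomial of degree $m$ in $r$, because $\langle|Z|^{r+2}\rangle=(r+1)\langle|Z|^r\rangle$. By orthogonality it vanishes at $r=0,2,\dots,2m-2$. Hence it equals $r(r-2)\cdots(r-2m+2)$. Differentiating at $r=2$ gives
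\[
\big\langle{\rm He}_{2m}(Z)\,Z^2\log|Z|\big\rangle=2(-2)^{m-2}(m-2)!\qquad(m\geq2).
\]
Thus \eqref{gen} yields $\langle Y^2\rangle\to1$ and $\langle Y^{2m}\rangle_c\sim-(-2)^{m-2}(m-2)!/\tau$. Multiplying by $\sigma^2$ and $\sigma^{2m}$ respectively proves \eqref{cumulants}.

\end{document}
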